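# Optimal Conditional Quadrature for Every Family of Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of a Sobolev integrand are needed to compute its expectations under an arbitrary known family of distributions. Up to constant factors in the error and the budget, the minimax mean squared error of adaptive randomised algorithms with $n$ evaluations is the average of the $n$ largest eigenvalues of the Bayesian quadrature posterior covariance, minimised over designs. The constants do not depend on the family, and the formula holds for every compact linear operator into a Hilbert space. A two-stage estimator attains it. For families of probability measures, we also express the rate through collision probabilities. Up to logarithms, we characterise the cost for product kernels and for accuracy uniform in the parameter.

## 1 Introduction

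Let $\{\mathbb P_\theta\}_{\theta\in\Theta}$ be known distributions on $\mathcal X\subseteq\mathbb R^d$, and let $f$ be expensive to evaluate. Sensitivity analysis, option pricing and value-of-information calculations all require the function

$$I(\theta)=\int_{\mathcal X}f(x,\theta)\,\mathbb P_\theta(\mathrm dx).$$

In many applications $f$ depends on $x$ alone.

Chen et al. (2024) introduced *conditional Bayesian quadrature* (CBQ) for this task. It applies Bayesian quadrature with $N$ samples at each of $T$ parameter values, then regresses on $\theta$. For smoothness $s_{\mathcal X}$ in $x$, they bound its error by $O(N^{-s_{\mathcal X}/d+\varepsilon}+T^{-1/4})$. They emphasise that a Gaussian process model supplies a joint posterior covariance across parameter values, and they suggest that choosing the evaluation points actively could bring further gains.

This leaves open how accurate *any* method can be for a given family, and where it should evaluate $f$. Sharp answers are known for particular families, chiefly Lebesgue measure on the coordinate slices of a cube. No single rate can cover all families. If the $\mathbb P_\theta$ coincide, the task is integration, where randomisation typically gains a factor $\sqrt n$. If $\mathbb P_\theta=\delta_\theta$, the task is function approximation, where it typically gains nothing.

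We show that the joint posterior covariance answers both questions. Let $\Sigma_X$ be the posterior covariance operator of $I$ after $f$ is observed on a finite set $X$, under a Matérn prior. Write its eigenvalues as $\lambda_1\ge\lambda_2\ge\cdots$. Our main result is that the minimax mean squared error is, up to constant factors in the error and in $n$,

$$\kappa_n^2:=\inf_{|X|\le n}\ \frac1n\sum_{i=1}^n\lambda_i(\Sigma_X).\tag{1}$$

The largest eigenvalue of $\Sigma_X$ classically gives the deterministic worst-case error, and the trace gives the Bayes risk. Formula (1) is the corresponding criterion for randomised algorithms. It needs no densities, no bounded support and no regularity of $\theta\mapsto\mathbb P_\theta$ beyond measurability.

Section 2 fixes the setting and reviews earlier work. Section 3 describes the estimator, Section 4 states the results, and Section 5 works out examples. The proofs are in the supplementary material.

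## 2 Background

Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $k$. Let $S:\mathcal H\to\mathcal G$ be a compact linear operator into a separable real Hilbert space. The main example is the *conditional expectation operator* $Sf=I$, with $\mathcal G=L^2(\mathbb Q)$ for a probability measure $\mathbb Q$ on a standard Borel space $\Theta$. This operator is Hilbert–Schmidt when $k$ is bounded. General $S$ also covers signed targets, such as centred expectations, derivatives in $\theta$ and Fourier transforms, whenever these define compact operators.

An *algorithm with $n$ evaluations* chooses each node as a measurable function of a random seed and the values already seen. It returns a measurable function $\hat I\in\mathcal G$ of the seed and all $n$ values. The minimax error is

$$e_n=\inf_{\hat I}\ \sup_{\|f\|_{\mathcal H}\le1}\big(\mathbb E\|\hat I-Sf\|_{\mathcal G}^2\big)^{1/2}.$$

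Only evaluations of $f$ are counted. As in Bayesian quadrature, $S$ can be applied to known functions.

### 2.1 Existing Results on the Cost of Conditional Expectations

**Regression and sampling methods.** For $\Theta\subset\mathbb R^p$ and smoothness $s_\Theta$ in $\theta$, Chen et al. (2025) improve the CBQ bound. Their variant reaches error $\varepsilon$ with $\tilde O(\varepsilon^{-d/s_{\mathcal X}-p/s_\Theta})$ evaluations at sampled points. Beh and Morio (2026) optimise importance sampling for several expectations. For one density satisfying regularity conditions, Bandoni et al. (2026) construct random designs that attain the deterministic rate up to logarithms.

**Complexity of particular operators.** Randomised integration goes back to Bakhvalov (1959); see also Novak (1988). Randomised $L^2$ approximation was treated by Wasilkowski and Woźniakowski (2007) and Krieg (2019). The closest work to ours concerns parametric integration against Lebesgue measure on a cube (Heinrich and Sindambiwe, 1999; Wiegand, 2006; Daun and Heinrich, 2014; Heinrich, 2023). These papers obtain optimal exponents by multilevel methods. They allow more general norms than we do, but fix the family.

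**General operators.** Between Hilbert spaces, singular values govern the randomised error when arbitrary linear functionals may be observed (Novak, 1992). Krieg et al. (2024) bound the gain from randomisation for such information in Banach spaces. They single out the corresponding question for function values as open. Theorem 1 answers it for Sobolev balls and Hilbert targets, operator by operator.

### 2.2 Bayesian Quadrature

Bayesian quadrature (Briol et al., 2019; Mahsereci and Karvonen, 2026) places a $\mathcal{GP}(0,k)$ prior on $f$. For a finite design $X$, let $R_X$ be the orthogonal projection onto

$$\mathcal H_X=\{f\in\mathcal H:f|_X=0\}.$$

The posterior mean of $f$ is $f_X=f-R_Xf$. The posterior mean of $I$ is $Sf_X$, and its covariance operator is

$$\Sigma_X=SR_XS^*.$$

If $f=f(x)$ and $k_X$ is the posterior covariance of $f$, then $\Sigma_X$ is the integral operator on $L^2(\mathbb Q)$ with kernel $\iint k_X(x,x')\,\mathbb P_\theta(\mathrm dx)\mathbb P_{\theta'}(\mathrm dx')$. This is the multi-output posterior (Xi et al., 2018), which Chen et al. (2024) compare with CBQ.

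We define $\Sigma_X$ and $\kappa_n$ by the same formulas for every compact $S$, padding finite spectra with zeros. Both $e_n$ and $\kappa_n$ are non-increasing.

## 3 Methodology

For the kernels considered below, Lemma 1 constructs functionals $\xi_j$ and functions $\phi_j$ such that

$$f=\sum_j\xi_j(f)\phi_j,\qquad \sum_j\xi_j(f)^2\le C\|f\|_{\mathcal H}^2,\qquad \Big\|\sum_jc_j\phi_j\Big\|_{\mathcal H}^2\le C\sum_jc_j^2.\tag{2}$$

Each $\xi_j(f)$ is computed from at most $C$ values of $f$. Given a design $X$ and a rank $m$, the estimator has two stages.

- **Stage 1.** Evaluate $f$ on $X$ and compute the Bayesian quadrature posterior. Let $\Pi$ be the projection onto the $m$ leading eigenvectors of $\Sigma_X$.
- **Stage 2.** Put $u_j=\Pi SR_X\phi_j$. Draw $j_1,\dots,j_n$ independently with probabilities $p_j\propto\|u_j\|^2$, and return

$$\hat I=Sf_X+\frac1n\sum_{t=1}^n\frac{\xi_{j_t}(f-f_X)}{p_{j_t}}\,u_{j_t}.\tag{3}$$

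Here and below, a random sum is omitted if all its sampling weights vanish. Stage 2 removes the bias of the posterior mean in the directions of greatest posterior uncertainty. It combines kernel control variates (Oates et al., 2017) with the random selection of multilevel corrections (Rhee and Glynn, 2015).

A simpler version needs no matrix computations. For a finite index set $J$, take $p_j\propto\|S\phi_j\|^2$ for $j\notin J$, and set

$$\hat I=\sum_{j\in J}\xi_j(f)S\phi_j+\frac1n\sum_{t=1}^n\frac{\xi_{j_t}(f)}{p_{j_t}}\,S\phi_{j_t}.\tag{4}$$

## 4 Theoretical Results

Distances in $\mathbb R^d$ are in the maximum norm, and balls $B(x,r)$ are closed.

**Theorem 1.** *Suppose that:*

- **A1.** *$\mathcal X\subseteq\mathbb R^d$ is Borel, and there is $\gamma>0$ such that $\mathcal X\cap B(x,r)$ contains a ball of radius $\gamma r$ whenever $x\in\mathcal X$ and $0<r\le1$.*
- **A2.** *$\mathcal H$ is, with equivalent norms, the space of restrictions of $H^s(\mathbb R^d)$ to $\mathcal X$, for some real $s>d/2$.*

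*There is an integer $C$, depending only on $d,s,\gamma$ and the norm equivalence, such that for every compact $S:\mathcal H\to\mathcal G$ and every $n\ge1$,*

$$e_{Cn}\le C\kappa_n\qquad\text{and}\qquad\kappa_{Cn}\le Ce_n.$$

*The first bound is achieved by (3), with $m=n$ and a design that nearly minimises (1).*

A1 covers $\mathbb R^d$, orthants and bounded Lipschitz domains. A2 covers all Matérn kernels. An integrand with Sobolev regularity jointly in $(x,\theta)$ is included by working on $\mathcal X\times\Theta$ with the measures $\mathbb P_\theta\otimes\delta_\theta$.

The lower bound is the main difficulty, because nothing is known about $S$. We start from an accurate algorithm and construct a good design from it. Functions that vanish on this design split into pieces, each supported on a set that the algorithm often misses. A rank inequality bounds the Hilbert–Schmidt norm of the averaged algorithm on each piece, and these bounds add up to control the leading eigenvalues of $\Sigma_X$. The usual argument with disjoint bump functions cannot prove the theorem, as Section 5 shows.

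Theorem 1 identifies the sum of the $n$ leading posterior eigenvalues as the criterion for choosing nodes. This criterion does not involve observed values of $f$. The theorem also measures the value of randomisation. The optimal deterministic error is $e_n^{\det}=\inf_{|X|\le n}\lambda_1(\Sigma_X)^{1/2}$ (Traub et al., 1988), so $e^{\det}_{Cn}\le C^{3/2}\sqrt n\,e_n$ for every $S$. The decay of the posterior spectrum determines how much of this factor $\sqrt n$ is gained.

For probability measures the answer can be made explicit. A *cell* $v$ of level $l\ge0$ is a half-open dyadic cube of side $h_v=2^{-l}$. Give it the weight

$$w_v=h_v^{2s-d}\int_\Theta\mathbb P_\theta(v)^2\,\mathbb Q(\mathrm d\theta).$$

The integral is a *collision probability*: the chance that two draws sharing the same $\theta\sim\mathbb Q$ both fall in $v$. The weights are summable over all cells of all levels. List them as $w_{(1)}\ge w_{(2)}\ge\cdots$.

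**Theorem 2.** *Assume A1–A2 and let $Sf(\theta)=\int f\,\mathrm d\mathbb P_\theta$. The unbiased estimator (4) gives*

$$e_{Cn}^2\le\frac Cn\sum_{i>n}w_{(i)}.$$

*Suppose also that, for some $\eta\in(0,1)$ and all $n$,*

$$w_{(2n)}\ge\eta\,w_{(n)}\qquad\text{and}\qquad\eta\sum_{i>n}w_{(i)}\le n\,w_{(n)}.\tag{5}$$

*Then*

$$e_n^2\asymp w_{(n)},$$

*with constants that depend on the family and on $\mathbb Q$ only through $\eta$. If $\mathcal X$ is bounded, the second condition in (5) always holds for small enough $\eta$.*

The analyses of CBQ assume mixed smoothness in $x$ and $\theta$. We say that the *product setting* holds if $k=k_{\mathcal X}k_\Theta$, where both factors and their domains satisfy A1–A2, with parameters $(d,s_{\mathcal X})$ and $(p,s_\Theta)$.

**Theorem 3.** *In the product setting, let $S$ be the conditional expectation operator. There are $c,C>0$, independent of the family and of $\mathbb Q$, such that for all integers $n,L\ge1$,*

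$$e_{Cn}\le C\kappa_n\qquad\text{and}\qquad\kappa_{CnL^2}\le C(e_n+2^{-cL}).$$

Taking $L$ to be a large multiple of $\log n$ shows that $e_n$ and $\kappa_n$ have the same polynomial order.

Finally, we consider accuracy at every parameter value. Let $n_\infty(\varepsilon)$ be the least number of evaluations with which an algorithm returning a function of $\theta$ achieves

$$\sup_{\|f\|_{\mathcal H}\le1}\ \sup_{\theta\in\Theta}\ \mathbb E|\hat I(\theta)-I(\theta)|^2\le\varepsilon^2.$$

Call a measure $\nu$ on the domain of $f$ an *$\varepsilon$-cover* if

$$\nu(\{f\ne0\})\ge1\quad\text{whenever}\quad\sup_\theta|Sf(\theta)|>\varepsilon\|f\|_{\mathcal H}.$$

Let $\mathcal N(\varepsilon)$ be the infimum of the masses of such covers. This is an analogue of randomised certificate complexity (Aaronson, 2008).

**Theorem 4.** *Let $q=1$ under A1–A2 and $q=2$ in the product setting. For every family and every $\varepsilon>0$,*

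$$\tfrac12\,\mathcal N(\sqrt2\,\varepsilon)\le n_\infty(\varepsilon)\le C\big(1+\mathcal N(c\varepsilon)\big)\log^q(2+1/\varepsilon),$$

*where $c,C>0$ do not depend on the family.*

## 5 Examples

**Families of lower-dimensional measures.** Say that a probability measure has *dimension $t$* with constant $K$ if, for each dyadic $h\le1$, it is carried by at most $Kh^{-t}$ cells of side $h$, each of mass at most $Kh^t$.

**Corollary 1.** *Assume A1–A2. Suppose every $\mathbb P_\theta$ has dimension $d_0$ and the mixture $\int\mathbb P_\theta\,\mathbb Q(\mathrm d\theta)$ has dimension $d_1>0$, with a common constant. Then*

$$e_n\asymp n^{-\frac12-\frac{2s-d+d_0}{2d_1}}.$$

For $d_1=d$ the rate is $n^{-(s+d_0/2)/d}$. This recovers the classical rates for integration ($d_0=d$), approximation ($d_0=0$) and integration over coordinate slices. It also covers averages over spheres, segments or regular Cantor sets with uniformly distributed positions. The dimension of $\Theta$ plays no role.

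**The setting of CBQ.**

**Corollary 2.** *In the product setting, suppose both domains are bounded and $\mathbb Q$ and all $\mathbb P_\theta$ have uniformly bounded densities. Put $a=s_{\mathcal X}/d+1/2$ and $b=s_\Theta/p$. If $a\ne b$, then*

$$e_n\asymp n^{-\min(a,b)}.$$

*If $a=b$, the same holds with an extra factor $(\log n)^a$ in the upper bound.*

The optimal cost exponent is therefore $\max\{2d/(2s_{\mathcal X}+d),\,p/s_\Theta\}$. The bound of Chen et al. (2025), for sampled nodes, has exponent $d/s_{\mathcal X}+p/s_\Theta$. Exponents of the present form were found by Daun and Heinrich (2014) for Lebesgue measure. Here the densities may be discontinuous in both variables.

**Why $n$ eigenvalues are needed.** For one integral, $\kappa_n=e_n^{\det}/\sqrt n$, so the largest eigenvalue cannot replace the average in (1).

To see that the trace cannot either, take $\mathcal H=H^1([0,1])$ and $Sf=(\int f'r_i)_{i\le M}$, where the $r_i$ are Rademacher functions. Testing with primitives of Rademacher sums gives $\frac12\mathrm{Id}\preceq SS^*\preceq\mathrm{Id}$. Since $SS^*-\Sigma_X$ has rank at most $|X|$, at least $M-|X|$ eigenvalues of $\Sigma_X$ are at least $1/2$. For $M\ge2Cn$, Theorem 1 gives $e_n\asymp1$, whereas the trace grows without bound in $M$.

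This example also defeats bump functions. Among any $n\ge2$ disjointly supported functions, some $g$ is supported on a set $U$ of length at most $1/n$. The inequalities of Hölder and Khintchine, with exponent $2+\log n$, give

$$\|Sg\|\le\|g'\|_2\sup_{\|c\|_2=1}\Big\|\mathbf 1_U\sum_ic_ir_i\Big\|_2\le C\sqrt{\frac{\log n}{n}}\,\|g\|_{\mathcal H}.$$

Bakhvalov's lower bound from disjoint bumps thus misses the true error by a factor of order at least $\sqrt{n/\log n}$.

## 6 Conclusions

For Sobolev integrands, the joint Bayesian quadrature covariance determines the cost of every family of expectations. A randomised correction along its leading eigenvectors attains that cost.

Our results count evaluations, and their constants grow with the dimension. We have not shown that (1) can be minimised efficiently for general $S$, although Theorem 2 gives explicit nodes for probability measures. We also do not know whether the logarithms in Theorems 3 and 4 are necessary.

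# Supplementary Material

## A Proof of the Main Result

Appendix A.1 constructs the expansion (2), and A.2 bounds the error of the estimators. Appendices A.3 and A.4 prepare the lower bound, and A.5 proves Theorem 1. Constants implicit in $\lesssim$ depend only on the parameters in A1–A2. We write $\sigma=s-d/2>0$ and $h_l=2^{-l}$.

### A.1 Local Expansions

Sampling expansions of this kind are classical; see, for example, Dũng (2011). We give a construction because its geometry is needed later.

For a cell $v$ with centre $z_v$, put $B_v=B(z_v,h_v)$. Note that $v\subseteq u$ implies $B_v\subseteq B_u$. Let $\mathcal V_l$ be the set of cells of level $l$ with $B_v\cap\mathcal X\ne\emptyset$. Throughout Appendix A only these cells are used.

Fix a smooth $\psi\ge0$ supported in $B(0,1)$ whose integer translates sum to one. Put $\psi_v(x)=\psi((x-z_v)/h_v)$, so that $\sum_{v\in\mathcal V_l}\psi_v=1$ on $\mathcal X$.

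Fix an integer $M>\max(s,1)$. By A1, $\mathcal X\cap B(z_v,2h_v)$ contains a cube of radius $\gamma h_v$. Let $X_v$ be the equispaced grid of $M^d$ points in that cube. Let $P_vf$ be the polynomial of degree less than $M$ in each variable that interpolates $f$ on $X_v$. By scaling, the Lagrange polynomials $L_{v,x}$, $x\in X_v$, satisfy $|\partial^\alpha L_{v,x}|\le C_\alpha h_v^{-|\alpha|}$ on $B(z_v,4h_v)$.

Define $T_{-1}=0$ and

$$T_lf=\sum_{v\in\mathcal V_l}\psi_vP_vf,\qquad D_vf=\psi_v\,(P_vf-T_{l-1}f)\quad(v\in\mathcal V_l).$$

On $\mathcal X$ we have $\sum_{v\in\mathcal V_l}D_vf=T_lf-T_{l-1}f$. Also $T_lf\to f$ pointwise, because $f$ is continuous and the local interpolants are uniformly stable and reproduce constants.

To $v\in\mathcal V_l$ with $l\ge1$, attach the indices $j=(v,u,x)$, where $u\in\mathcal V_{l-1}$, $B_u\cap B_v\ne\emptyset$ and $x\in X_v$. Set

$$\xi_j(f)=h_v^{-\sigma}(f-P_uf)(x),\qquad\phi_j=h_v^\sigma\,\psi_u\psi_vL_{v,x}.$$

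At level zero, use $j=(v,x)$, $\xi_j(f)=f(x)$ and $\phi_j=\psi_vL_{v,x}$. Since $P_vf-P_uf=P_v(f-P_uf)$, on $\mathcal X$ we have

$$D_vf=\sum_{j\text{ attached to }v}\xi_j(f)\phi_j.$$

Each cell has boundedly many indices. They use a set of boundedly many nodes in $B(z_v,7h_v)$, which we call the *stencil* of $v$.

**Lemma 1.** *Under A1–A2, the maps $\Xi f=(\xi_j(f))_j$ and $\Phi c=\sum_jc_j\phi_j$ are bounded between $\mathcal H$ and $\ell^2$, and $\Phi\Xi=\mathrm{Id}$.*

*Proof.* Each $\phi_j$ is supported in $B_v$ and satisfies $|\partial^\alpha\phi_j|\le C_\alpha h_v^{\sigma-|\alpha|}$. For finitely supported $c$, let $c^{(l)}$ be its level-$l$ part and $G_l$ the corresponding sum of terms $c_j\phi_j$. Bounded overlap gives

$$\|G_l\|_{H^t(\mathbb R^d)}\le C_t\,2^{l(t-s)}\|c^{(l)}\|_2$$

for integers $t\ge0$, and hence for real $t\ge0$ by interpolation. For $l\le l'$,

$$|\langle G_l,G_{l'}\rangle_{H^s}|\le\|G_l\|_{H^{2s}}\|G_{l'}\|_{L^2}\lesssim2^{-s(l'-l)}\|c^{(l)}\|_2\|c^{(l')}\|_2.$$

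Summing over $l,l'$ bounds $\Phi$. This argument uses only the supports, the derivative bounds and the bounded number of functions per cell.

To bound $\Xi$, extend $f$ to $F\in H^s(\mathbb R^d)$ with comparable norm. Write $F=\sum_{i\ge0}F_i$ as a sum of dyadic frequency blocks, where $F_i$ has frequencies at most $2^i$. The numbers $b_i=2^{is}\|F_i\|_{L^2}$ satisfy $\sum_ib_i^2\lesssim\|f\|^2$. Sobolev embedding on cubes of side $2^{-\max(i,l)}$, followed by Bernstein's inequality, gives

$$\sum_{v\in\mathcal V_l}\ \sup_{B(z_v,7h_v)}|\partial^\alpha F_i|^2\le C_\alpha\,2^{d\max(i,l)+2i|\alpha|}\|F_i\|_{L^2}^2.$$

For $i\ge l$, use this with $\alpha=0$. For $i<l$, the level-$l$ functionals annihilate polynomials of degree less than $M$, so use Taylor's theorem and $|\alpha|=M$. We obtain

$$\|(\Xi F_i)^{(l)}\|_2\lesssim\begin{cases}2^{-\sigma(i-l)}b_i,&i\ge l,\\2^{-(M-s)(l-i)}b_i,&i<l.\end{cases}$$

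Young's convolution inequality now bounds $\Xi$. Finally, the partial sums of $\Phi\Xi f$ by level are $T_lf$, which converge pointwise to $f$. ∎

In the product setting, the tensor products of these maps satisfy (2). Each product functional still uses boundedly many values.

### A.2 Upper Bounds

**Proposition 1.** *Suppose (2) holds. The estimator (3) uses at most $|X|+Cn$ evaluations, and*

$$\mathbb E\|\hat I-Sf\|^2\le\Big(\lambda_{m+1}(\Sigma_X)+\frac Cn\sum_{i\le m}\lambda_i(\Sigma_X)\Big)\|f-f_X\|^2.$$

*If $S$ is Hilbert–Schmidt, the estimator (4) is unbiased, uses at most $C(|J|+n)$ evaluations, and satisfies*

$$\mathbb E\|\hat I-Sf\|^2\le\frac Cn\|f\|^2\sum_{j\notin J}\|S\phi_j\|^2.\tag{6}$$

*Proof.* Put $g=R_Xf$. The normalising constant in Stage 2 is

$$Z=\|\Pi SR_X\Phi\|_{\mathrm{HS}}^2\le\|\Phi\|^2\sum_{i\le m}\lambda_i(\Sigma_X).$$

Each summand in (3) has mean $\Pi SR_Xg$ and second moment at most $Z\|\Xi g\|^2$. Since $Sf=Sf_X+SR_Xg$, the squared bias is

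$$\|(\mathrm{Id}-\Pi)SR_Xg\|^2\le\lambda_{m+1}(\Sigma_X)\|g\|^2.$$

Adding the variance proves the first bound. The same mean and second-moment calculation, with $u_j=S\phi_j$ for $j\notin J$, proves (6). ∎

### A.3 Auxiliary Results on Algorithms

A *linear rule* is a map $Af=\sum_{t\le n}f(x_t)g_t$ with $g_t\in\mathcal G$. A *mixture* is a random linear rule that takes finitely many values.

The next lemma combines three classical ideas: minimax duality (Mathé, 1993), truncated Gaussian priors (Heinrich, 1992), and Gaussian conditioning under adaptive observation (Traub et al., 1988).

**Lemma 2.** *For every $\varepsilon>34e_n$, some mixture $A$ of rules with $n$ nodes satisfies*

$$\mathbb E\|Sf-Af\|^2\le\varepsilon^2\|f\|^2\qquad(f\in\mathcal H).\tag{7}$$

*Proof.* Let $\ell$ be the infimum of those $\varepsilon$ for which such a mixture exists, and assume $\ell>0$. Consider the operators $(S-A)^*(S-A)$, with $A$ a linear rule. In the Banach space of compact self-adjoint operators, their convex hull misses the open ball of radius $\ell^2$. By Hahn–Banach, there is a self-adjoint $\Gamma$ of trace norm one such that

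$$\operatorname{tr}\big(\Gamma(S-A)^*(S-A)\big)\ge\ell^2\quad\text{for every linear rule }A.$$

This remains true if $\Gamma$ is replaced by its positive part $\Gamma_+$. A Gaussian element $F\sim N(0,\Gamma_+)$ of $\mathcal H$ therefore has $\mathbb E\|F\|^2\le1$, and $\mathbb E\|SF-AF\|^2\ge\ell^2$ for every linear rule.

For fixed nodes, the conditional mean of $SF$ is a linear rule. Its conditional covariance therefore has trace at least $\ell^2$. For adaptive nodes, conditioning on one observation at a time shows that the conditional law is the one obtained by treating the realised nodes as fixed.

Hence, for any algorithm, $W=SF-\hat I$ is Gaussian given the seed and the data, with conditional second moment at least $\ell^2$. Every Gaussian element, centred or not, satisfies $\mathbb E\|W\|^4\le3(\mathbb E\|W\|^2)^2$. The Paley–Zygmund inequality, applied conditionally, gives $\Pr(\|W\|^2\ge\ell^2/2)\ge1/12$. Also $\Pr(\|F\|>5)\le1/25$.

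Thus every algorithm has worst-case mean squared error at least $(\frac1{12}-\frac1{25})\frac{\ell^2}2$ on the ball of radius $5$. Rescaling gives $25e_n^2\ge13\ell^2/600$, so $\ell\le34e_n$. ∎

For a mixture $A$, put $\bar A=\mathbb EA$, and let $\nu(U)$ be the expected number of nodes in $U$. The operator $\bar A$ has finite rank. The measure $\nu$ is finitely supported, with mass at most $n$. By Jensen's inequality, (7) implies $\|S-\bar A\|\le\varepsilon$.

**Lemma 3.** *Suppose (7) holds and $\nu(U)\le1/2$. Let $\mathcal H(U)$ be the closed subspace of functions that vanish outside $U$. Then*

$$\big\|\bar A|_{\mathcal H(U)}\big\|_{\mathrm{HS}}^2\le6\varepsilon^2\nu(U).$$

*Proof.* Let $B$ be the restriction of $A$ to $\mathcal H(U)$, and let $\bar B=\mathbb EB$. Only nodes in $U$ contribute to $B$. Hence $\mathbb E\operatorname{rank}B\le\nu(U)$ and $\Pr(B=0)\ge1/2$.

For $f\in\mathcal H(U)$, (7) now gives $\|Sf\|\le\sqrt2\,\varepsilon\|f\|$. The triangle inequality then gives $\mathbb E\|Bf\|^2\le6\varepsilon^2\|f\|^2$. Applying this to the images under $\bar B^*$ of an orthonormal basis yields $\mathbb E\|B\bar B^*\|_{\mathrm{HS}}^2\le6\varepsilon^2\|\bar B\|_{\mathrm{HS}}^2$. Consequently,

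$$\|\bar B\|_{\mathrm{HS}}^2=\mathbb E\operatorname{tr}(B\bar B^*)\le\mathbb E\Big[\sqrt{\operatorname{rank}B}\,\|B\bar B^*\|_{\mathrm{HS}}\Big]\le\sqrt{6\nu(U)}\,\varepsilon\,\|\bar B\|_{\mathrm{HS}}.\qquad∎$$

### A.4 Localisation

The measure $\nu$ may cluster over arbitrarily many scales, so we cannot afford new nodes at each scale. Instead, we telescope over long runs of scales and place nodes only at their ends. The counting in Step 3 is the linear-size principle behind well-separated pair decompositions (Callahan and Kosaraju, 1995). Related geometry appears in Sobolev extension theory (Fefferman et al., 2014).

**Lemma 4.** *Assume A1–A2. Let $\nu$ be a finitely supported measure of mass at most $n$, where $n\ge1$. There are a design $X$, countably many sets $U_i$, and linear maps $M_i:\mathcal H_X\to\mathcal H(U_i)$ such that*

$$|X|\lesssim n,\qquad\nu(U_i)\le\tfrac12,\qquad\sum_i\nu(U_i)\lesssim n,$$

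*and every $f\in\mathcal H_X$ satisfies*

$$f=\sum_iM_if,\qquad\sum_i\|M_if\|^2\lesssim\|f\|^2.$$

*Proof.* We construct disjoint groups $\mathcal W_i$ of cells and set $M_if=\sum_{v\in\mathcal W_i}D_vf$. The design will contain the stencil of every ungrouped cell. The last display then follows from Lemma 1, so only the supports and the counts need checking.

**Step 1: a net for $\nu$.** Put $\delta=25^{-d}/4$. For each subset of $\operatorname{supp}\nu$ with mass at least $\delta$, choose a smallest enclosing ball, allowing radius zero. Go through these finitely many balls by increasing radius, and keep each one that is disjoint from those already kept. Let $Y$ be the set of kept centres, or a single arbitrary point if there are none. Then $|Y|\le n/\delta$.

Write $\rho(x)=\operatorname{dist}(x,Y)$. If $\nu(B(x,r))\ge\delta$, then $B(x,r)$ meets a chosen ball of radius at most $r$, which in turn meets a kept ball of radius at most $r$. Hence

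$$\rho(x)>4r\quad\Longrightarrow\quad\nu(B(x,r))<\delta.\tag{8}$$

**Step 2: cells far from $Y$.** Call $v$ *far* if $\rho(z_v)>4h_v$, and *near* otherwise. Descendants of far cells are far. For each maximal far cell $u$, form a group from $u$ and its descendants, and take $U=B_u$. The sum over this group vanishes outside $U$, and $\nu(U)<\delta$ by (8).

If $u$ has positive level, its parent is near. Therefore $3h_u<\rho\le10h_u$ on $B_u$. These sets thus have bounded overlap, as do those of level zero. Their masses sum to $O(n)$.

**Step 3: scales at which $Y$ branches.** Choose nested sets $Y_0\subseteq Y_1\subseteq\cdots\subseteq Y$, where $Y_l$ is maximal with pairwise distances greater than $h_l$. Every point of $Y$ is within $h_l$ of $Y_l$. For $y\in Y_l$, define

$$\mathcal C(y,l)=\{v\in\mathcal V_l:\ v\text{ is near and }|z_v-y|\le5h_l\}.$$

These sets cover all near cells. Call $(y,l)$ *busy* if some $y'\in Y$ satisfies $h_l<|y'-y|\le10h_l$, and *quiet* otherwise.

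We claim that there are $O(|Y|)$ busy pairs. If $(y,l)$ is busy, there is $y''\in Y_l\setminus\{y\}$ with $|y''-y|\le11h_l$. For $l\ge4$, the points $y$ and $y''$ cannot both lie in $Y_{l-4}$. So, for every $l$, one of them first enters the nets at a level in $(l-4,l]$. Charge $(y,l)$ to that point. Each point is charged at no more than four levels. By separation it is charged boundedly often at each level, which proves the claim.

For every busy pair, put the stencils of all cells in $\mathcal C(y,l)$ into $X$. This adds $O(n)$ nodes.

**Step 4: runs of quiet scales.** If $(y,l)$ is quiet, every other point of $Y_l$ is more than $10h_l$ from $y$. So $\mathcal C(y,l)$ is disjoint from all other sets $\mathcal C(y',l)$. On the annulus

$$\mathcal A(y,l)=\{x:3h_l<|x-y|\le6h_l\}$$

we have $2h_l<\rho\le6h_l$. The annulus is covered by at most $25^d$ balls of radius $h_l/2$ centred in it, so (8) gives $\nu(\mathcal A(y,l))\le1/4$. The bounds on $\rho$ and the separation of $Y_l$ also show that the quiet annuli have bounded overlap. Their masses sum to $O(n)$.

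For each $y$, the quiet levels form maximal intervals of integers. By Step 3 there are $O(n)$ such intervals in total. Split each interval into consecutive *runs*, closing a run as soon as the total mass of its annuli exceeds $1/4$. There are $O(n)$ runs, each of mass at most $1/2$. The last run of each $y$ is infinite.

A run $a\le l\le b$ defines the group $\bigcup_l\mathcal C(y,l)$ and the set $U=\bigcup_l\mathcal A(y,l)$. Let $g$ be the sum of $D_vf$ over this group. It vanishes outside $B(y,6h_a)$. It remains to make $g$ vanish on the inner ball $B(y,3h_b)$, which we interpret as $\{y\}$ if $b=\infty$.

Let $x\in\mathcal X$ lie in this inner ball, and let $l$ belong to the run. Every $v\in\mathcal V_l$ with $\psi_v(x)\ne0$ has $|z_v-y|\le4h_l$, so it belongs to $\mathcal C(y,l)$. The sum therefore telescopes:

$$g(x)=T_bf(x)-T_{a-1}f(x),\qquad\text{where }T_\infty f=f.$$

Add to $X$ the grid $X_u$ of each cell $u$ of level $a-1$ or $b$ for which $B_u$ meets the inner ball. If $b=\infty$ and $y\in\mathcal X$, also add $y$. Both terms then vanish for $f\in\mathcal H_X$, so $g\in\mathcal H(U)$. This adds boundedly many nodes per run, and $O(n)$ in total. ∎

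### A.5 Proof of Theorem 1

Proposition 1 with $m=n$ gives $e_{Cn}\le C\kappa_n$, because $\lambda_{n+1}\le n^{-1}\sum_{i\le n}\lambda_i$ and $\|f-f_X\|\le\|f\|$.

For the converse, Ky Fan's maximum principle states that $\sum_{i\le m}\lambda_i(\Sigma_X)$ is the supremum of $\|\Pi SR_X\|_{\mathrm{HS}}^2$ over orthogonal projections $\Pi$ of rank at most $m$. Hence

$$|X|\le m,\quad SR_X=B_1+B_2\qquad\Longrightarrow\qquad\kappa_m\le m^{-1/2}\|B_1\|_{\mathrm{HS}}+\|B_2\|.\tag{9}$$

Fix $\varepsilon>34e_n$. Take the mixture $A$ from Lemma 2, and apply Lemma 4 to its measure $\nu$. On $\mathcal H_X$, the operator $\bar A$ factors as

$$f\longmapsto(M_if)_i\in\bigoplus_i\mathcal H(U_i),\qquad(g_i)_i\longmapsto\sum_i\bar Ag_i.$$

The first map has bounded norm by Lemma 4. By Lemma 3, the squared Hilbert–Schmidt norm of the second is

$$\sum_i\big\|\bar A|_{\mathcal H(U_i)}\big\|_{\mathrm{HS}}^2\le6\varepsilon^2\sum_i\nu(U_i)\lesssim n\varepsilon^2.$$

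Thus $\|\bar AR_X\|_{\mathrm{HS}}\lesssim\sqrt n\,\varepsilon$, while $\|(S-\bar A)R_X\|\le\varepsilon$. Since $|X|\le Cn$, (9) gives $\kappa_{Cn}\lesssim\varepsilon$. Let $\varepsilon\downarrow34e_n$. By monotonicity, one sufficiently large $C$ serves in both inequalities. ∎

## B Proofs of the Remaining Results

### B.1 Proof of Theorem 2

Selecting dyadic cubes by a superadditive weight goes back to Birman and Solomyak (1967).

**Upper bound.** Let $J$ contain the indices attached to the $n$ heaviest cells and to their neighbours of the same level. Then $|J|\lesssim n$. If $j$ is attached to $v$, then

$$\|S\phi_j\|^2\lesssim h_v^{2\sigma}\int\mathbb P_\theta(B_v)^2\,\mathbb Q(\mathrm d\theta)\lesssim\sum_uw_u,$$

where $u$ ranges over $v$ and its neighbours. Hence $\sum_{j\notin J}\|S\phi_j\|^2\lesssim\sum_{i>n}w_{(i)}$, and (6) proves the first claim. Taking $J=\emptyset$ also shows that $\|S\|^2\lesssim\sum_iw_{(i)}$, which handles small budgets. Under (5), these bounds give $e_n^2\le C_\eta w_{(n)}$ for all $n$.

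The children of a cell $v$ have total weight at most $2^{-2\sigma}w_v$. In particular, the set of the $n$ heaviest cells is closed under taking ancestors. If $\mathcal X$ is bounded, the remaining cells of positive weight lie in $O(n)$ subtrees, each of total weight at most $w_{(n)}/(1-2^{-2\sigma})$. This proves the assertion about bounded domains.

**Lower bound.** Call $v$ a *peak* if $w_v>0$ and $w_u\le2w_v$ for all cells $u$ of the same level with $|z_u-z_v|\le2h_v$. Let $N(t)$ count the cells of weight at least $t$. Let $N^*(t)$ count the peaks with weight in $[t,2t)$.

From any cell of positive weight we reach a peak by steps of length at most $2h_v$, each of which more than doubles the weight. Therefore

$$N(t)\le\sum_{i\ge0}(4i+1)^dN^*(2^it).\tag{10}$$

The first condition in (5) gives

$$N^*(2^it)\le N(2^it)\le2^{-\lfloor i/\log_2(1/\eta)\rfloor}N(t).$$

So the terms of (10) beyond some fixed index sum to at most $N(t)/2$. Consequently, for every $t>0$ there is $t'\ge t$ with $N^*(t')\ge c_\eta N(t)$.

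Suppose $v,v'$ are peaks with weights in $[t',2t')$, that $B_v\cap B_{v'}\ne\emptyset$, and that $v'$ is $i$ levels finer than $v$. The ancestor $u$ of $v'$ at the level of $v$ satisfies $|z_u-z_v|\le2h_v$. Thus

$$t'\le w_{v'}\le2^{-2\sigma i}w_u\le2^{-2\sigma i}\,4t',$$

and so $i\le1/\sigma$. The intersection graph of these balls therefore has bounded degree, and a fixed proportion of them are pairwise disjoint. Taking $t=w_{(Kn)}$ for a large integer $K=K_\eta$, we obtain $2n$ cells of weight at least $t$ whose balls $B_v$ are disjoint.

We finish with Bakhvalov's argument. Let $\beta\ge0$ be smooth, supported in $B(0,1)$ and equal to one on $B(0,1/2)$. For each selected cell put $g_v=h_v^\sigma\beta((\cdot-z_v)/h_v)$, so that $\|Sg_v\|^2\ge w_v\ge t$. Let $F=\sum_v\pm g_v$ with independent uniform signs. The first part of the proof of Lemma 1 gives $\|F\|^2\lesssim n$.

Reveal a sign whenever a node falls in its ball. After $n$ evaluations, at least $n$ signs remain conditionally independent and uniform. The mean squared error is therefore at least $nt$. Rescaling and using (5) gives $e_n^2\gtrsim w_{(Kn)}\ge c'_\eta w_{(n)}$. ∎

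### B.2 Proofs of Theorems 3 and 4

Let $E_j=\{\phi_j\ne0\}$. Let $\mathcal J_L$ contain the indices of level less than $L$, in both factors in the product setting. Bounded overlap at each level gives, for every measure $\nu$ of mass $|\nu|$,

$$\sum_{j\in\mathcal J_L}\nu(E_j)\lesssim L^q|\nu|.\tag{11}$$

At level $l$, the sum of the $\phi_j^2$ is uniformly $O(2^{-2\sigma l})$. In the product setting the two such bounds multiply. Jensen's inequality therefore gives, for some $c>0$,

$$\sup_\theta\sum_{j\notin\mathcal J_L}|S\phi_j(\theta)|^2\lesssim2^{-2cL}.\tag{12}$$

*Proof of Theorem 3.* The upper bound is Proposition 1. For the lower bound, fix $\varepsilon>34e_n$ and take $A$ and $\nu$ from Lemma 2. Call $j\in\mathcal J_L$ *heavy* if $\nu(E_j)>1/2$, and *light* otherwise. Let $X$ contain the nodes used by the heavy functionals. By (11), $|X|\lesssim nL^2$.

Let $\Phi_0$ and $\Phi_1$ be the parts of $\Phi$ on the light indices and on the indices outside $\mathcal J_L$, respectively. The heavy coefficients vanish on $\mathcal H_X$, so

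$$SR_X=\bar A\Phi_0\Xi R_X+\big((S-\bar A)\Phi_0+S\Phi_1\big)\Xi R_X.$$

For light $j$, Lemma 3 gives $\|\bar A\phi_j\|^2\lesssim\varepsilon^2\nu(E_j)$. By (11), the first term has squared Hilbert–Schmidt norm $O(nL^2\varepsilon^2)$. By (12), the second has operator norm $O(\varepsilon+2^{-cL})$. Apply (9) with $m=CnL^2$ and let $\varepsilon\downarrow34e_n$. ∎

*Proof of Theorem 4.* Suppose an algorithm with $n$ evaluations has uniform error at most $\varepsilon$. Let $\nu(U)$ be its expected number of nodes in $U$ on the input zero. Suppose $\|f\|=1$ and $\nu(\{f\ne0\})<1/2$. With probability at least $1/2$, the runs on $0$, $f$ and $-f$ coincide. Averaging the squared errors on $f$ and $-f$ gives $|Sf(\theta)|^2\le2\varepsilon^2$ for every $\theta$. Thus $2\nu$ is a $\sqrt2\varepsilon$-cover, which proves the lower bound.

Conversely, let $\nu$ be an $\varepsilon$-cover of finite mass. Choose $L\asymp\log(2+1/\varepsilon)$ so that the left side of (12) is at most $\varepsilon^2$. For $j\in\mathcal J_L$ put $\pi_j=2\nu(E_j)$. Call $j$ heavy if $\pi_j\ge1$, and light otherwise.

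Fix $\theta$, and write $a_j=S\phi_j(\theta)$ and $K=\|\Phi\|^2$. If $J$ is finite and $\sum_J\pi_j<2$, then $g=\sum_Ja_j\phi_j$ has $\nu(\{g\ne0\})<1$. Hence $\sum_Ja_j^2=Sg(\theta)\le\varepsilon\|g\|$, which gives

$$\sum_{j\in J}a_j^2\le K\varepsilon^2.\tag{13}$$

Let $J_\theta$ be the set of light indices with $a_j^2>K\varepsilon^2\pi_j$. We have $\sum_{J_\theta}\pi_j\le1$. Otherwise some finite subset would have $\pi$-mass in $[1,2)$ and would violate (13). Applying (13) to finite subsets now gives $\sum_{J_\theta}a_j^2\le K\varepsilon^2$.

Let $Z$ be the sum of $\pi_j$ over the light indices. Draw $m=\lceil Z\rceil$ of them independently with probabilities $\pi_j/Z$, and return

$$\hat I(\theta)=\sum_{j\text{ heavy}}a_j\xi_j(f)+\frac Zm\sum_{t=1}^m\mathbf 1\{j_t\notin J_\theta\}\frac{a_{j_t}\xi_{j_t}(f)}{\pi_{j_t}}.$$

The nodes do not depend on $\theta$. By (11), there are $O(1+L^q|\nu|)$ of them. A light index outside $J_\theta$ with $\pi_j=0$ has $a_j=0$. The bias therefore comes only from $J_\theta$ and from the indices outside $\mathcal J_L$, and its square is at most $(K+1)\varepsilon^2\|\Xi f\|^2$. By the definition of $J_\theta$, the variance is at most $K\varepsilon^2\|\Xi f\|^2$. Rescaling $\varepsilon$ completes the proof. ∎

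### B.3 Proofs of the Corollaries

*Proof of Corollary 1.* At side length $h$, at most $Kh^{-d_1}$ cells have positive collision probability, and each such probability is at most $K^2h^{d_0+d_1}$. By Cauchy–Schwarz for each $\mathbb P_\theta$, their sum is at least $h^{d_0}/K$. Hence at least $h^{-d_1}/(2K^3)$ of them are at least $h^{d_0+d_1}/(2K^2)$. It follows that

$$w_{(n)}\asymp n^{-1-(2s-d+d_0)/d_1}.$$

This sequence satisfies (5), so Theorem 2 applies. ∎

*Proof of Corollary 2.* Enumerate the expansion functions $\phi_i$ on $\mathcal X$ and $\phi'_j$ on $\Theta$ by increasing level. Constants may now depend on the domains and the density bounds. If the corresponding cells have sides $h$ and $h'$, then $i\lesssim h^{-d}$ and $j\lesssim(h')^{-p}$. The density bounds give

$$\|S(\phi_i\otimes\phi'_j)\|^2\lesssim h^{2s_{\mathcal X}+d}(h')^{2s_\Theta}\lesssim i^{-2a}j^{-2b}.$$

The $n$th largest of the numbers $i^{-2a}j^{-2b}$ is $O(n^{-2\min(a,b)})$ if $a\ne b$, and $O((\log n/n)^{2a})$ if $a=b$. Let $J$ index the $n$ largest. Since $\min(a,b)>1/2$, (6) gives the upper bound.

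Both factor spaces contain the constants. Restricting to integrands that depend only on $x$, Corollary 1 with $d_0=d_1=d$ gives $e_n\gtrsim n^{-a}$. For integrands that depend only on $\theta$, the problem is that of the family $\delta_\theta$ on $\Theta$. Corollary 1 with $d_0=0$ and $d_1=p$ then gives $e_n\gtrsim n^{-b}$. ∎
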